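# Exploring by Telling Policies Apart: Reinforcement Learning from Skill Discriminators Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

Unsupervised skill learning trains a discriminator to infer which policy produced a state. We ask whether a class of such discriminators is, by itself, enough for sample-efficient reinforcement learning (RL). Existing online guarantees based on discriminators, or equivalently on density ratios, also assume a realizable value function or closure under a Bellman operator. We show that neither is needed.

Consider any Markov decision process (MDP), any finite policy class $\Pi$ with coverability $C$, and a class $\mathcal D$ containing the Bayes discriminator of each pair of policies. We give an algorithm that uses $O(C^2H^5\varepsilon^{-4}\log(H|\Pi||\mathcal D|/\delta))$ online episodes, returns a policy cover, and evaluates every policy in $\Pi$ to accuracy $\varepsilon$. It needs no resets, and the bound does not depend on the number of states or actions. Coverability can be replaced by the number of distinguishable skills. That number also gives a lower bound in every MDP, so it determines when evaluation takes polynomially many episodes.

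## 1 Introduction

An agent in a large environment must generalize across states, and theory has to say what the agent should be able to represent. Representing a good policy is not enough, even when one distribution covers all policies (Jia et al., 2023; Li, 2026). Value-based methods succeed under such coverage, but their guarantees use Bellman completeness (Xie et al., 2023) or a simulator that can be reset (Mhammedi et al., 2024).

Skill learning represents something else. It trains a classifier to recognize a policy from the states it visits (Gregor et al., 2016; Eysenbach et al., 2019). The Bayes classifier between two policies carries the same information as the ratio of their occupancy measures. Amortila et al. (2024a) showed that these ratios enable online exploration when a second class contains the optimal value function. This leaves a basic question: *is the ability to tell policies apart sufficient for exploration, with no model of values or dynamics?*

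The obstacle is the horizon. Occupancies can be estimated forward in time, one layer from the previous one. Once an estimate is slightly wrong, however, its image under the dynamics leaves the class. Fitting the class to that image can double the error at each layer. Exploration adds to the difficulty, because the data never cover every policy completely.

We answer the question positively. Our contributions are:

1. We give a forward estimator whose overestimation and underestimation errors each accumulate additively, under realizability alone (Sections 4 and 5.1).
2. We show that the mass missing from this estimate certifies its accuracy, and otherwise identifies a policy worth running. This gives polynomial sample complexity for reward-free exploration, evaluation and agnostic policy learning (Section 5.2).
3. We show that the number of distinguishable skills is also a lower bound on the cost of evaluation, up to a factor of order $\varepsilon$, in every MDP (Section 5.3).

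## 2 Related Works

**Density ratios in reinforcement learning.** Minimax methods for offline evaluation test a ratio against a class of value functions (Liu et al., 2018; Uehara et al., 2020). Forward temporal-difference updates for ratios go back to Hallak and Mannor (2017). These works take the data as given, whereas our subject is exploration.

The closest result is the GLOW algorithm of Amortila et al. (2024a). It assumes coverability, pairwise ratio realizability and realizability of $Q^\star$. We use their pairwise assumption and their device of building ratios against a mixture from pairwise ratios. We remove the value class, and we compete with an arbitrary policy class under arbitrary rewards. Their pairwise bound is also of order $\varepsilon^{-4}$, with a better dependence on the horizon.

Huang et al. (2023) explore by propagating clipped occupancy estimates forward, and our algorithm follows that outline. Their analysis uses a low-rank MDP, in which the image of every estimate stays in a known linear family. Amortila et al. (2024b) build policy covers from a model class, or from weight functions under the stronger condition of pushforward coverability. We need none of these conditions.

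**Improper estimation and forecasting.** Bousquet et al. (2019) showed how to find, from samples of a distribution $p$, an estimate that is nearly as close as $p$ is to every member of a finite class. Our one-layer step is a one-sided, clipped version of this guarantee, with an unknown base measure. We obtain it by defensive forecasting (Vovk et al., 2005) with the multiplicative update of Cesa-Bianchi et al. (2007). Our tests depend on the forecast itself, as in multicalibration (Hébert-Johnson et al., 2018).

**Empowerment and skill learning.** Empowerment measures how many behaviors an agent can make distinguishable (Klyubin et al., 2005). Eysenbach et al. (2022) describe the geometry of its exact maximizers. We measure distinguishability by classification accuracy and study the cost of learning from interaction.

## 3 Preliminaries

We consider an episodic MDP with horizon $H$, countable state and action spaces, and unknown kernels $T_h$. Write $z_h=(x_h,a_h)$. Rewards $r_h\in[0,1]$ have a conditional mean that depends only on $h$ and $z_h$.

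The learner is given a finite class $\Pi$ of Markov policies, which may be randomized and nonstationary. Define

$$d_h^\pi(z)=\Pr\nolimits^\pi(z_h=z),\qquad J_h(\pi)=\mathbb E^\pi[r_h],\qquad J(\pi)=\frac1H\sum_{h=1}^H J_h(\pi).$$

For a measure $m$, write $\langle m,g\rangle=\sum_z m(z)g(z)$ and $|m|=\langle m,1\rangle$.

**Distinguishable skills.** Suppose one of $k$ policies is chosen uniformly and we observe $z_h$. The best guess of the policy is correct with probability

$$\operatorname{acc}_h(\pi_1,\dots,\pi_k)=\frac1k\sum_z\max_{i\le k}d_h^{\pi_i}(z).$$

**Definition 3.1 (Skill number).** For $\gamma\in(0,1]$, let $\kappa(\gamma)$ be the largest $k$ such that $\operatorname{acc}_h(\pi_1,\dots,\pi_k)\ge\gamma$ for some layer $h$ and some $\pi_1,\dots,\pi_k\in\Pi$. Repetitions are allowed.

The class has *coverability* $C$ if there are distributions $\mu_h$ with $d_h^\pi\le C\mu_h$ for all $\pi\in\Pi$ and all $h$ (Xie et al., 2023). In that case $\operatorname{acc}_h\le C/k$, so

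$$\kappa(\gamma)\le C/\gamma. \tag{1}$$

A moment bound also suffices. Suppose the densities $d_h^\pi/\mu_h$ exist and have $L_p(\mu_h)$ norm at most $C_p$, with $p>1$. The maximum of $k$ of them has mean at most $C_pk^{1/p}$, so $\kappa(\gamma)\le(C_p/\gamma)^{p/(p-1)}$.

**Discriminators.** The Bayes posterior of $\pi$ against $\pi'$ is $d_h^\pi/(d_h^\pi+d_h^{\pi'})$. Our only representation assumption is that the learner can approximate it.

**Assumption 3.2 (Pairwise discriminators).** The learner has a finite class $\mathcal D$ of functions $q:z\mapsto[0,1]$. For all $\pi,\pi'\in\Pi$ and all $h$, some $q\in\mathcal D$ satisfies

$$\sum_z\Big|q(z)\big(d_h^\pi(z)+d_h^{\pi'}(z)\big)-d_h^\pi(z)\Big|\le\xi .$$

The learner is not told which $q$ belongs to which pair. When $\xi=0$, this is pairwise ratio realizability, under the change of variable $q=w/(1+w)$.

For example, suppose each posterior is a logistic function of $\langle\theta,\psi(z)\rangle$. Here $\|\theta\|\le B$, and $\psi$ is an unknown member of a finite class $\Psi$ of maps into the unit ball of $\mathbb R^p$. A net over $\theta$ gives $\ln|\mathcal D|\le\ln|\Psi|+p\ln(1+2B/\xi)$. Such a family need not be closed under the dynamics, and it places no restriction on the rewards.

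## 4 Forward Estimates and Their Missing Mass

The algorithm keeps a list of skills $\pi_1,\dots,\pi_k\in\Pi$ that it has run. Let

$$\nu_h=\sum_{i\le k}d_h^{\pi_i}.$$

For each candidate $\pi\in\Pi$, it computes a weight function $f_h$ with values in $[0,1]$. The measure $\hat d_h=f_h\nu_h$ serves as its estimate of $d_h^\pi$. We track two kinds of error.

**Definition 4.1 (Excess and deficit).** For a measure $m$ at layer $h$,

$$\operatorname{ex}_h(m)=\sum_z\big(m(z)-d_h^\pi(z)\big)_+,\qquad \operatorname{def}_h(m)=\sum_z\big(d_h^\pi(z)-m(z)\big)_+ .$$

The *uncovered mass* of $\pi$ is $u_h(\pi)=\operatorname{def}_h(\nu_h)$.

These quantities satisfy

$$\operatorname{def}_h(m)-\operatorname{ex}_h(m)=1-|m|. \tag{2}$$

So if the excess is known to be small, the deficit can be read from the total mass, which is easy to estimate.

**Data.** Fix $\varepsilon\in(0,1]$, $\delta\in(0,1/2]$ and a number of slots $K$. Set

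$$\eta=\frac{\varepsilon}{64H},\qquad \delta'=\frac{\delta}{6HK|\Pi|^{K+1}},\qquad \Lambda=\ln\frac{2|\mathcal D|^K}{\delta'},\qquad n=\Big\lceil\frac{K\Lambda}{\eta^2}\Big\rceil .$$

There are $H+1$ batches, each with $n$ positions. Every position is assigned an independent uniform slot in $\{1,\dots,K\}$. When $\pi_i$ joins the list, we run it once for each position assigned to slot $i$. Positions whose slot is still empty are *blank*. At most $(H+1)n$ episodes are ever run.

**Tests.** A *test* is a tuple $j=(q_1,\dots,q_k,\sigma_j)\in\mathcal D^k\times\{+1,-1\}$. It proposes the weight

$$v_j(z)=\frac{1}{\max\Big\{1,\ \sum_{i\le k}\frac{1-q_i(z)}{q_i(z)}\Big\}}, \tag{3}$$

with $v_j(z)=0$ if some $q_i(z)=0$. If each $q_i$ is the exact posterior of $\pi$ against $\pi_i$, then $v_j\nu_h=\min\{d_h^\pi,\nu_h\}$. A test with sign $+1$ bets that our weights are too large where they exceed $v_j$. A test with sign $-1$ bets that they are too small where they fall below $v_j$.

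**The forward estimator.** Fix a candidate $\pi$, and let $f_0$ be the constant $1/k$. For $h=1,\dots,H$, give each test the capital $\lambda_{j,1}=1$ and repeat the following for $t=1,\dots,n$.

1. At every $z$, choose $f_{h,t}(z)\in[0,1]$ and $g_{j,t}(z)\in[0,1]$ such that

$$g_{j,t}(z)=\begin{cases}1&\text{if }\sigma_j\big(f_{h,t}(z)-v_j(z)\big)>0,\\ 0&\text{if }\sigma_j\big(f_{h,t}(z)-v_j(z)\big)<0,\\ 0&\text{if }\sigma_j=+1\text{ and }v_j(z)=1,\end{cases} \tag{4}$$

and

$$\sum_j\lambda_{j,t}\,\sigma_j\,g_{j,t}(z)=0. \tag{5}$$

Lemma A.1 shows that such a choice exists. Ties are resolved by a fixed rule.

2. Read position $t$ of batch $h$. If it is blank, set $\ell_{j,t}=0$. Otherwise use its trajectory to compute

$$\ell_{j,t}=\sigma_j\Big[f_{h,t}(z_h)\,g_{j,t}(z_h)-f_{h-1}(z_{h-1})\sum_a\pi_h(a\mid x_h)\,g_{j,t}(x_h,a)\Big]. \tag{6}$$

3. Update $\lambda_{j,t+1}=\lambda_{j,t}(1+\eta\,\ell_{j,t})$.

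The output for layer $h$ is $f_h=\frac1n\sum_t f_{h,t}$. Summing over the nonblank positions of batch $H+1$, we also compute

$$\hat m_h(\pi)=\frac Kn\sum f_h(z_h),\qquad \hat J_h(\pi)=\frac Kn\sum f_h(z_h)\,r_h .$$

**Algorithm 1 (Adding skills).** Start the list with any $\pi_1\in\Pi$, and repeat:

1. Run the forward estimator for every $\pi\in\Pi$.
2. If $\hat m_h(\pi)\ge1-\varepsilon/4$ for all $\pi$ and $h$, stop. Return the list and the estimates.
3. Otherwise append a policy that violates this inequality and collect its episodes. If no slot is left, report failure.

Rewards play no part in choosing what to run.

## 5 Theoretical Results

Section 5.1 bounds the error of the forward estimator. Section 5.2 derives the guarantee for Algorithm 1, and Section 5.3 gives the lower bound.

### 5.1 Errors do not compound

**Theorem 5.1.** *Suppose Assumption 3.2 holds with $\xi\le\varepsilon/(128HK)$. With probability at least $1-\delta$, the following hold at every iteration of Algorithm 1, for all $\pi\in\Pi$ and all $h$:*

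$$\operatorname{ex}_h(\hat d_h)\le11h\eta,\qquad \operatorname{def}_h(\hat d_h)\le6h\eta+\sum_{s\le h}u_s(\pi), \tag{7}$$

$$\big|\hat m_h(\pi)-|\hat d_h|\big|\le3\eta,\qquad \big|\hat J_h(\pi)-\langle\hat d_h,\bar r_h\rangle\big|\le3\eta, \tag{8}$$

*where $\bar r_h$ is the mean reward function.*

Proof in Appendix B.

**Implication.** The excess bound has no term for uncovered mass. However poor the current data are, the estimator assigns almost no mass beyond what $\pi$ really produces. By (2), an estimate with nearly full mass is therefore accurate. By the deficit bound, an estimate with too little mass shows that $\pi$ goes somewhere the current skills do not.

**Proof sketch.** Let $p_h$ be the image of $\hat d_{h-1}$ under one step of $\pi$. A Markov kernel increases neither excess nor deficit, so $p_h$ is no worse than $\hat d_{h-1}$. We do not try to approximate $p_h$, which may be arbitrarily complicated. We only need the new estimate not to exceed $p_h$ in total mass on the set where it exceeds the truth, and the reverse on the set where it falls short. The tests built from the correct discriminators examine these sets. Condition (5) keeps the total capital constant, so no test can find a persistent discrepancy.

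**Geometric intuition.** Choosing the member of the class closest to $p_h$ gives, by the triangle inequality, an error of up to twice that of $p_h$. Our estimator leaves the class. At each point it takes a weighted quantile of the proposed weights. When coverage is complete, the result is nearly as close to the truth as $p_h$ is, whichever proposal is the true one.

### 5.2 Discriminators suffice for exploration

**Theorem 5.2.** *Let $K\ge\kappa(\varepsilon/(16H))$, and suppose Assumption 3.2 holds with $\xi\le\varepsilon/(128HK)$. Algorithm 1 uses*

$$O\!\left(\frac{H^3K^2}{\varepsilon^2}\,\ln\frac{H|\Pi||\mathcal D|}{\delta}\right)$$

*episodes. With probability at least $1-\delta$, it stops without failure, and the following hold for all $\pi\in\Pi$ and all $h$:*

1. *(Occupancies.)* $\sum_z|\hat d_h(z)-d_h^\pi(z)|\le\varepsilon$.
2. *(Policy cover.)* $\sum_z\big(d_h^\pi(z)-\sum_{i\le k}d_h^{\pi_i}(z)\big)_+\le\varepsilon$.
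3. *(Evaluation.)* $|\hat J_h(\pi)-J_h(\pi)|\le\varepsilon$.

*In particular, a maximizer $\hat\pi$ of $\sum_h\hat J_h$ satisfies $J(\hat\pi)\ge\max_{\pi\in\Pi}J(\pi)-2\varepsilon$.*

Proof in Appendix C.

**Intuition.** Each new skill has uncovered mass greater than $\varepsilon/16$, summed over the layers. It therefore raises $\sum_h\sum_z\max_i d_h^{\pi_i}(z)$ by at least that much. The list stays distinguishable as it grows, so its length is bounded by the skill number.

Taking $K=\lceil16HC/\varepsilon\rceil$ and using (1) answers the question in the introduction.

**Corollary 5.3.** *Under coverability $C$ and pairwise ratio realizability, the conclusions of Theorem 5.2 hold after*

$$O\!\left(\frac{C^2H^5}{\varepsilon^4}\,\ln\frac{H|\Pi||\mathcal D|}{\delta}\right)$$

*episodes.*

**Implication.** The class $\Pi$ need not contain an optimal policy. The algorithm runs at most $K$ different policies, all from $\Pi$. Because exploration ignores rewards, any $M$ reward functions chosen independently of the data can be supplied afterwards, at the cost of replacing $\delta$ by $\delta/M$.

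Some assumption beyond coverability is necessary. Without discriminators, policy learning can take superpolynomially many episodes even when coverability is small (Jia et al., 2023; Krishnamurthy et al., 2025).

**Remark 5.4.** The condition $K\ge\kappa(\varepsilon/(16H))$ is used only to rule out failure. Conclusions 1–3 hold whenever the algorithm stops normally. When $\xi=0$, the learner can therefore double $K$ until it succeeds, using confidence $\delta/2^b$ on attempt $b$. It does not need to know $C$ or $\kappa$.

### 5.3 The skill number is necessary

The next bound holds for each MDP individually.

**Proposition 5.5.** *Fix any dynamics, any class $\Pi$ and any $\varepsilon\le1/5$. Suppose an algorithm runs at most $N$ episodes and, for every unknown reward function, estimates all $J_h(\pi)$ to accuracy $\varepsilon$ with probability at least $2/3$. Then*

$$N\ge\tfrac56\,\varepsilon\,\kappa(5\varepsilon).$$

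*This holds even if the algorithm knows the dynamics and may run policies outside $\Pi$.*

Proof in Appendix D.

**Implication.** Consider a family of problems with realizable discriminators, in which $H$ and $\ln(|\Pi||\mathcal D|)$ are polynomial in a size parameter. All policies can be evaluated with a number of episodes polynomial in that parameter and $1/\varepsilon$ if and only if $\kappa(\gamma)$ is polynomial in that parameter and $1/\gamma$.

## 6 Conclusion

A learner that can represent the discriminators between its policies can explore, evaluate those policies and choose among them, without representing values or dynamics. The estimator avoids Bellman completeness by leaving the class and by controlling overestimation separately from underestimation. The remaining cost is governed by the number of distinguishable skills.

**Limitations.** The result is statistical: Algorithm 1 enumerates $\Pi$ and tuples from $\mathcal D$. The upper and lower bounds are polynomially related but do not match, and the lower bound concerns evaluation rather than optimization. Assumption 3.2 must hold for all pairs in $\Pi$, including policies that react to distractors. It is therefore not implied by decoder realizability in exogenous block MDPs, and we make no claim about that problem.

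## References

- Amortila, P., Foster, D. J., Jiang, N., Sekhari, A., and Xie, T. Harnessing density ratios for online reinforcement learning. *ICLR*, 2024a.
- Amortila, P., Foster, D. J., and Krishnamurthy, A. Scalable online exploration via coverability. *ICML*, 2024b.
- Bousquet, O., Kane, D., and Moran, S. The optimal approximation factor in density estimation. *COLT*, 2019.
- Cesa-Bianchi, N., Mansour, Y., and Stoltz, G. Improved second-order bounds for prediction with expert advice. *Machine Learning*, 2007.
- Eysenbach, B., Gupta, A., Ibarz, J., and Levine, S. Diversity is all you need: Learning skills without a reward function. *ICLR*, 2019.
- Eysenbach, B., Salakhutdinov, R., and Levine, S. The information geometry of unsupervised reinforcement learning. *ICLR*, 2022.
- Gregor, K., Rezende, D. J., and Wierstra, D. Variational intrinsic control. arXiv:1611.07507, 2016.
- Hallak, A. and Mannor, S. Consistent on-line off-policy evaluation. *ICML*, 2017.
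- Hébert-Johnson, U., Kim, M., Reingold, O., and Rothblum, G. Multicalibration: Calibration for the (computationally-identifiable) masses. *ICML*, 2018.
- Huang, A., Chen, J., and Jiang, N. Reinforcement learning in low-rank MDPs with density features. *ICML*, 2023.
- Jia, Z., Li, G., Rakhlin, A., Sekhari, A., and Srebro, N. When is agnostic reinforcement learning statistically tractable? *NeurIPS*, 2023.
- Klyubin, A. S., Polani, D., and Nehaniv, C. L. Empowerment: A universal agent-centric measure of control. *IEEE Congress on Evolutionary Computation*, 2005.
- Krishnamurthy, A., Li, G., and Sekhari, A. The role of environment access in agnostic reinforcement learning. *COLT*, 2025.
- Li, G. The sample complexity of policy learning with μ-resets. arXiv:2608.07772, 2026.
- Liu, Q., Li, L., Tang, Z., and Zhou, D. Breaking the curse of horizon: Infinite-horizon off-policy estimation. *NeurIPS*, 2018.
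- Mhammedi, Z., Foster, D. J., and Rakhlin, A. The power of resets in online reinforcement learning. *NeurIPS*, 2024.
- Uehara, M., Huang, J., and Jiang, N. Minimax weight and Q-function learning for off-policy evaluation. *ICML*, 2020.
- Vovk, V., Takemura, A., and Shafer, G. Defensive forecasting. *AISTATS*, 2005.
- Xie, T., Foster, D. J., Bai, Y., Jiang, N., and Kakade, S. M. The role of coverage in online reinforcement learning. *ICLR*, 2023.

## Appendix A: Properties of the Tests

**Lemma A.1.** *For any positive capitals, conditions (4) and (5) can be satisfied. Consequently $\sum_j\lambda_{j,t}=2|\mathcal D|^k$ for all $t$.*

*Proof.* Fix $z$. For each test define a convex function on $\mathbb R$:

$$\varphi_j(y)=\begin{cases}\mathbf 1\{v_j(z)<1\}\,(y-v_j(z))_+&\text{if }\sigma_j=+1,\\ (v_j(z)-y)_+&\text{if }\sigma_j=-1.\end{cases}$$

The sum $F=\sum_j\lambda_{j,t}\varphi_j$ is nonincreasing on $(-\infty,0]$ and nondecreasing on $[1,\infty)$. It therefore has a global minimizer in $[0,1]$, which we take as $f_{h,t}(z)$.

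Zero is a subgradient of $F$ at this point. So there are subgradients $s_j\in\partial\varphi_j(f_{h,t}(z))$ with $\sum_j\lambda_{j,t}s_j=0$. The numbers $g_{j,t}(z)=\sigma_js_j$ lie in $[0,1]$ and satisfy (4) and (5).

The payoff (6) applies one linear functional, the same for all $j$, to the function $\sigma_jg_{j,t}$. Hence (5) gives $\sum_j\lambda_{j,t}\ell_{j,t}=0$, and the update preserves the total capital. Capitals stay positive because $|\ell_{j,t}|\le1$ and $\eta<1$. ∎

For the rest of this appendix, fix a list, a candidate $\pi$ and a layer $h$. Write $d=d_h^\pi$, $d_i=d_h^{\pi_i}$ and $\nu=\nu_h$. Let $q_i$ be the discriminator that Assumption 3.2 provides for $(\pi,\pi_i)$, and let $v$ be the weight (3) built from $q_1,\dots,q_k$. We call the two tests with these discriminators the *correct tests*. Define

$$\operatorname{err}(z)=\begin{cases}|v(z)\nu(z)-d(z)|&\text{if }v(z)<1,\\ (\nu(z)-d(z))_+&\text{if }v(z)=1.\end{cases}$$

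**Lemma A.2.** *If $\xi\le\varepsilon/(128HK)$, then $\sum_z\operatorname{err}(z)\le\eta$.*

*Proof.* Let $e_i=|q_i(d+d_i)-d|$. We show that $\operatorname{err}\le2\sum_ie_i$ pointwise. Summing over $z$ then gives $2k\xi\le\eta$.

If some $q_i=0$, then $v=0$ and $\operatorname{err}=d=e_i$.

Otherwise let $o_i=(1-q_i)/q_i$ and $O=\sum_io_i$. Then $|d_i-o_id|=(1+o_i)e_i$, so

$$|\nu-Od|\le(1+O)\sum_ie_i .$$

If $O>1$, then $v=1/O$, and dividing by $O$ proves the claim. If $O\le1$, then $v=1$ and $\nu-d\le\nu-Od\le2\sum_ie_i$. ∎

**Lemma A.3.** *Let $f$, $g^+$ and $g^-$ take values in $[0,1]$. Suppose $g^+$ and $g^-$ satisfy (4), with weight $f$, for the correct tests of sign $+1$ and $-1$. Under the hypothesis of Lemma A.2,*

$$\operatorname{ex}_h(f\nu)\le\langle f\nu-d,\,g^+\rangle+\eta,\qquad \operatorname{def}_h(f\nu)\le\langle d-f\nu,\,g^-\rangle+\eta+u_h(\pi).$$

*Proof.* The definition of $\operatorname{err}$ gives two pointwise facts:

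$$f\le v\ \Longrightarrow\ (f\nu-d)_+\le\operatorname{err}, \tag{9}$$

$$f\ge v\ \Longrightarrow\ (d-f\nu)_+\le\operatorname{err}+\mathbf 1\{v=1\}(d-\nu)_+ . \tag{10}$$

For the excess, use the identity

$$(f\nu-d)_+=g^+(f\nu-d)+g^+(d-f\nu)_++(1-g^+)(f\nu-d)_+ .$$

If $g^+>0$, then (4) gives $f\ge v$ and $v<1$. So by (10) the second term is at most $g^+\operatorname{err}$. If $g^+<1$, then $f\le v$. So by (9) the third term is at most $(1-g^+)\operatorname{err}$.

For the deficit, use

$$(d-f\nu)_+=g^-(d-f\nu)+g^-(f\nu-d)_++(1-g^-)(d-f\nu)_+ .$$

If $g^->0$, then $f\le v$, and if $g^-<1$, then $f\ge v$. By (9) and (10), the last two terms total at most $\operatorname{err}+(d-\nu)_+$.

Sum both identities over $z$ and apply Lemma A.2. ∎

## Appendix B: Proof of Theorem 5.1

**Step 1: Reduction to a fixed list.** For every position of every batch, and every policy in $\Pi$, draw an independent episode in advance. When $\pi_i$ is appended, reveal its episodes at the positions assigned to slot $i$. No episode at those positions has been revealed before, so this has the same law as online interaction.

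For a fixed list $(\pi_1,\dots,\pi_k)$, the positions are independent and identically distributed. Each holds an episode of $\pi_i$ with probability $1/K$ for each $i\le k$, and is blank otherwise. The estimates are deterministic functions of the list, the candidate and these data.

There are at most $K|\Pi|^K$ lists. For each list, candidate and layer, we will exclude six events, each of probability at most $\delta'$. Their union has probability at most $\delta$. Outside it, the bounds hold for all lists, including those the algorithm selects.

**Step 2: One step of the dynamics.** Fix a list and a candidate $\pi$. Let $p_1=d_1^\pi$, and for $h\ge2$ let

$$p_h(x',a')=\sum_z\hat d_{h-1}(z)\,T_{h-1}(x'\mid z)\,\pi_h(a'\mid x').$$

The same Markov kernel maps $d_{h-1}^\pi$ to $d_h^\pi$. Since the positive part is subadditive,

$$\operatorname{ex}_h(p_h)\le\operatorname{ex}_{h-1}(\hat d_{h-1}),\qquad \operatorname{def}_h(p_h)\le\operatorname{def}_{h-1}(\hat d_{h-1}). \tag{11}$$

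For $h=1$, both left-hand sides are zero.

**Step 3: No correct test wins much.** Fix $h$ and condition on batches $1,\dots,h-1$. This fixes $f_{h-1}$ and $p_h$. Fix one of the two correct tests and drop its index. Write $m_t=f_{h,t}\nu_h$, and let $\mathbb E_t$ also condition on the first $t-1$ positions of batch $h$. These determine $m_t$ and $g_t$.

By (6), $\ell_t=\sigma(\alpha_t-\beta_t)$, where $\alpha_t,\beta_t\in[0,1]$ are the two terms in the bracket. Both are zero at a blank position. The sampling scheme and the Markov property give

$$\mathbb E_t\alpha_t=\frac{\langle m_t,g_t\rangle}{K},\qquad \mathbb E_t\beta_t=\frac{\langle p_h,g_t\rangle}{K}.$$

For $h=1$, the second equality uses $f_0=1/k$. Also, $\ell_t^2\le\alpha_t+\beta_t$.

For $|y|\le1/2$ we have $(1+y)^{-1}\le1-y+2y^2$. Therefore

$$\mathbb E_t(1+\eta\ell_t)^{-1}\le\exp\big(-\eta\,\mathbb E_t\ell_t+2\eta^2\,\mathbb E_t\ell_t^2\big).$$

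It follows that

$$\lambda_{t+1}^{-1}\exp\Big(\sum_{s\le t}\big(\eta\,\mathbb E_s\ell_s-2\eta^2\,\mathbb E_s\ell_s^2\big)\Big)$$

is a nonnegative supermartingale that starts at one. By Markov's inequality, its final value is at most $1/\delta'$, except with probability $\delta'$. Lemma A.1 gives $\lambda_{n+1}\le2|\mathcal D|^K$, so

$$\sum_{t\le n}\big(\eta\,\mathbb E_t\ell_t-2\eta^2\,\mathbb E_t\ell_t^2\big)\le\Lambda .$$

Let $\bar m$, $\bar p$ and $\bar d$ be the averages over $t$ of $\langle m_t,g_t\rangle$, $\langle p_h,g_t\rangle$ and $\langle d_h^\pi,g_t\rangle$. Multiplying the last display by $K/(\eta n)$ and using $n\ge K\Lambda/\eta^2$ yields

$$\sigma(\bar m-\bar p)\le2\eta(\bar m+\bar p)+\eta. \tag{12}$$

Since $g_t$ takes values in $[0,1]$, we also have

$$0\le\bar d\le1,\qquad \bar d-\operatorname{def}_h(p_h)\le\bar p\le\bar d+\operatorname{ex}_h(p_h). \tag{13}$$

**Step 4: The excess.** Take $\sigma=+1$, and suppose $e=\operatorname{ex}_h(p_h)\le1$. By (12) and (13),

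$$(1-2\eta)\,\bar m\le(1+2\eta)(\bar d+e)+\eta .$$

Since $\eta\le1/64$,

$$\bar m-\bar d\le e+\frac{4\eta(\bar d+e)+\eta}{1-2\eta}\le e+10\eta .$$

The excess is convex, and $\hat d_h$ is the average of the $m_t$. Lemma A.3 therefore gives

$$\operatorname{ex}_h(\hat d_h)\le\bar m-\bar d+\eta\le\operatorname{ex}_h(p_h)+11\eta .$$

With (11), induction gives $\operatorname{ex}_h(\hat d_h)\le11h\eta$. This is less than one, so the condition $e\le1$ holds at every layer.

**Step 5: The deficit.** Take $\sigma=-1$ and let $e'=\operatorname{def}_h(p_h)$. By (12) and (13),

$$(1-2\eta)(\bar d-e')\le(1+2\eta)\,\bar m+\eta .$$

Rearranging,

$$(1+2\eta)(\bar d-\bar m)\le(1-2\eta)e'+4\eta\bar d+\eta\le e'+5\eta ,$$

so $\bar d-\bar m\le e'+5\eta$. By convexity and Lemma A.3,

$$\operatorname{def}_h(\hat d_h)\le\operatorname{def}_h(p_h)+6\eta+u_h(\pi).$$

With (11), induction completes the proof of (7).

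**Step 6: Masses and values.** Condition on batches $1,\dots,H$, and suppose (7) holds. Then $f_h$ is fixed, and $|\hat d_h|\le2$ by (2).

Each of $\hat m_h(\pi)$ and $\hat J_h(\pi)$ is a sum of $n$ independent variables in $[0,K/n]$. Their means are $|\hat d_h|$ and $\langle\hat d_h,\bar r_h\rangle$, so each has variance at most $2K/n$. By Bernstein's inequality, each of the four one-sided deviations is at most

$$\sqrt{4K\Lambda/n}+K\Lambda/n\le2\eta+\eta^2\le3\eta ,$$

except with probability $e^{-\Lambda}\le\delta'$. These four events and the two from Step 3 are the six counted in Step 1. This proves (8). ∎

## Appendix C: Proof of Theorem 5.2

The algorithm runs at most $(H+1)n$ episodes, and $\Lambda=O\big(K\ln(H|\Pi||\mathcal D|/\delta)\big)$. This gives the stated count. We now work on the event of Theorem 5.1, and recall that $H\eta=\varepsilon/64$.

**Each selected policy reaches something new.** Suppose $\hat m_h(\pi)<1-\varepsilon/4$. By (2) and (8),

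$$\operatorname{def}_h(\hat d_h)\ge1-|\hat d_h|>\frac\varepsilon4-3\eta\ge\frac{13\varepsilon}{64}.$$

The deficit bound in (7) then gives

$$\sum_{s\le H}u_s(\pi)>\frac{7\varepsilon}{64}>\frac{\varepsilon}{16}. \tag{14}$$

**The slots do not run out.** For a list of length $k$, let

$$\Phi_k=\sum_h\sum_z\max_{i\le k}d_h^{\pi_i}(z)=k\sum_h\operatorname{acc}_h(\pi_1,\dots,\pi_k).$$

Then $\Phi_1=H\ge\varepsilon/16$. Because $\max_{i\le k}d_h^{\pi_i}\le\nu_h$, appending a policy that satisfies (14) gives

$$\Phi_{k+1}-\Phi_k=\sum_h\sum_z\Big(d_h^\pi(z)-\max_{i\le k}d_h^{\pi_i}(z)\Big)_+\ge\sum_hu_h(\pi)>\frac{\varepsilon}{16}.$$

So every list that the algorithm forms, or attempts to form, has $\Phi_k\ge k\varepsilon/16$. Some layer then has $\operatorname{acc}_h\ge\varepsilon/(16H)$, which implies $k\le\kappa(\varepsilon/(16H))\le K$. Hence the algorithm stops without failure.

**The final estimates are accurate.** At termination, (8) gives $1-|\hat d_h|\le\varepsilon/4+3\eta\le19\varepsilon/64$ for all $\pi$ and $h$. By (7) and (2),

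$$\operatorname{ex}_h(\hat d_h)\le\frac{11\varepsilon}{64},\qquad \operatorname{def}_h(\hat d_h)\le\frac{30\varepsilon}{64}.$$

Adding these proves conclusion 1. Since $\hat d_h\le\nu_h$, we have $u_h(\pi)\le\operatorname{def}_h(\hat d_h)$, which proves conclusion 2. Finally, $\bar r_h$ takes values in $[0,1]$, so

$$|\hat J_h(\pi)-J_h(\pi)|\le3\eta+\frac{41\varepsilon}{64}\le\varepsilon .$$

This is conclusion 3. Applying it to $\hat\pi$ and to the best policy in $\Pi$ gives the last claim. ∎

## Appendix D: Proof of Proposition 5.5

Let $\gamma=5\varepsilon$ and $k=\kappa(\gamma)$. Choose a layer $h$ and policies with $\operatorname{acc}_h(\pi_1,\dots,\pi_k)\ge\gamma$. Partition the state-action pairs into cells $Z_1,\dots,Z_k$ by assigning $z$ to the smallest index that maximizes $d_h^{\pi_i}(z)$. Then

$$\sum_id_h^{\pi_i}(Z_i)\ge\gamma k .$$

Each term is at most one. So at least $\gamma k/2$ indices satisfy $d_h^{\pi_i}(Z_i)\ge\gamma/2$. Call these indices *heavy*.

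Run the algorithm with all rewards equal to zero. Each episode visits one cell at layer $h$, so at most $N$ cells are visited. Hence there is a heavy index $i$ whose cell is visited with probability at most $2N/(\gamma k)$.

Now consider the reward $r_h=\mathbf 1\{z_h\in Z_i\}$, with zero reward at the other layers. Couple the two runs so that they agree until $Z_i$ is visited at layer $h$.

Under zero reward, the estimate of $J_h(\pi_i)$ is at most $\varepsilon$ with probability at least $2/3$. Under the second reward, it is therefore at most $\varepsilon$ with probability at least $2/3-2N/(\gamma k)$. But there $J_h(\pi_i)\ge\gamma/2>2\varepsilon$, so this event is a failure and has probability at most $1/3$. Thus $N\ge\gamma k/6$. ∎
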